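# Riemannian splines of diffeomorphisms without regularization: the exceptional case of the Weil–Petersson metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** To obtain acceleration-minimizing curves of diffeomorphisms, Vialard measures the acceleration in a norm stronger than the metric and penalizes the initial speed. We ask whether some right-invariant Sobolev metric needs neither modification. We show that high-frequency oscillations produce a macroscopic force in every dimension and for every Sobolev order, except for order $3/2$ in dimension one. For the Weil–Petersson metric, which has that order, we prove that unregularized splines exist through arbitrary data and that minimizing sequences are strongly compact. We also prove that splines through smooth or analytic diffeomorphisms are smooth or analytic.

## 1. Introduction

A Riemannian spline is a minimizer of
$$
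\mathcal J(\varphi)=\int_0^1 g\Big(\frac{D}{Dt}\dot\varphi,\frac{D}{Dt}\dot\varphi\Big)\,dt \tag{1.1}
$$
among the curves passing through given points at given times [NHP]. Such curves have been proposed for interpolating time sequences of shapes and of diffeomorphisms [TrV, SVN]. On a complete finite-dimensional manifold they exist once a velocity is prescribed [GGP, CGP]. In infinite dimensions, the Christoffel term of the acceleration is quadratic in the velocity and need not pass to weak limits.

Three works address this difficulty. Heeren, Rumpf and Wirth [HRW] prove existence, after adding the path energy to (1.1), for metrics that are the sum of a constant part and a compact part. Tahraoui and Vialard [TaV] compute the relaxation of (1.1) for the right-invariant $H^2$ metric on the diffeomorphisms of an interval. It involves a defect measure, which they show to vanish when the minimal value is small. Vialard [V] treats arbitrary data for the right-invariant $H^s$ metric, $s>d/2+1$, by changing the functional. He measures the acceleration in $H^{s'}$ with $s'\ge s+1$ and, for time sequences, adds a penalization of the initial speed. We know of no existence theorem for (1.1) itself, with arbitrary data, on a diffeomorphism group with a right-invariant Sobolev metric.

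In this note we keep the functional and vary the metric. *Are the oscillations that motivate [V] present for every right-invariant metric, or is there one that needs no regularization?*

Write $[w,u]=Du\,w-Dw\,u$. Let $\langle\cdot,\cdot\rangle_V$ be a continuous inner product on $\mathfrak X=C^\infty(\mathbb T^d,\mathbb R^d)$, with completion $V$. Up to sign, the quadratic term of the Euler–Arnold equation, tested against $w$, is $\langle u,[w,u]\rangle_V$. Oscillations therefore produce no force when
$$
\langle u_n,[w,u_n]\rangle_V\to0\quad\text{for all } w\in\mathfrak X \text{ and all } u_n\in\mathfrak X \text{ with } u_n\rightharpoonup0 \text{ in } V. \tag{N}
$$
On the circle, with $A=(1-\partial_x^2)^s$, the symbol calculus gives
$$
\langle u,[w,u]\rangle_{H^s}=\Big(s-\frac32\Big)\int w'\,|A^{1/2}u|^2\,dx+O\big(\|u\|^2_{H^{s-1/2}}\big).
$$
Thus (N) holds for $s=3/2$, the endpoint excluded in [V].

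The canonical metric of this order is the Weil–Petersson metric, which Sharon and Mumford [SM] use on the space of planar shapes. It is a right-invariant metric on the group of circle diffeomorphisms fixing three points. We denote the completion of this group by $\mathcal G$.

**Theorem 1 (Main result).** *Let $N\geq1$ and $0=t_0<\dots<t_N=1$. Prescribe arbitrary values $\varphi(t_i)\in\mathcal G$, and arbitrary velocities at a possibly empty subset of these times.*

1. *The functional (1.1) of the Weil–Petersson metric has a minimizer under these constraints. Every minimizing sequence has a subsequence that converges strongly in $H^2([0,1],\mathcal G)$.*
2. *If the data are $C^\infty$ diffeomorphisms and vector fields, then every minimizer, and indeed every critical point, is a curve of diffeomorphisms of class $C^\infty$ on each $[t_i,t_{i+1}]\times S^1$. The same holds with "real analytic" in place of $C^\infty$.*

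In other words, the smoothness of the acceleration and the bound on the speed, which are imposed in [V], are here consequences of the minimization. The next result shows how exceptional this case is.

**Theorem 2.** *Let $\langle\cdot,\cdot\rangle_V$ be any continuous inner product on $\mathfrak X$.*

1. *If $d\ge2$ and $\|u\|_\infty\le C\|u\|_V$ on $\mathfrak X$, then (N) fails.*
2. *If $\|\cdot\|_V$ is equivalent to the $H^s$ norm, $s\geq0$, and (N) holds, then $d=1$ and $s=3/2$.*
3. *Suppose that $\|\cdot\|_V$ is equivalent to the $H^s$ norm with $s>d/2+1$, that its inertia operator preserves $\mathfrak X$, and that it defines a smooth right-invariant metric on $\mathcal D^s(\mathbb T^d)$. Then (1.1) is not sequentially weakly lower semicontinuous on $H^2$ paths in the chart $\mathrm{Id}+H^s$.*

Existence rests on a compensated compactness property of the Christoffel map (Lemma 5). Regularity is obtained by differentiating a symmetry, an idea of Ebin and Marsden [EM]. Bruveris [B] applied this idea to geodesics between non-conjugate points. A finite-dimensional reduction lets us avoid any such nondegeneracy assumption.

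## 2. Background on the Weil–Petersson metric

**The group and its chart.** We identify $S^1$ with $\mathbb R\cup\{\infty\}$. Let $E$ be the Hilbert space of real functions on $\mathbb R$, modulo constants, with
$$
\|f\|^2=\frac1{2\pi}\iint\frac{|f(x)-f(y)|^2}{|x-y|^2}\,dx\,dy=\frac1{2\pi}\int|\xi|\,|\hat f(\xi)|^2\,d\xi<\infty .
$$
Its inner product $\langle\cdot,\cdot\rangle$ is invariant under Möbius changes of variable. The spaces $H^1(\mathbb R)$ and $C^1(S^1)$ map continuously into $E$. Both $C_c^\infty(\mathbb R)$ and $\mathcal S_0=\{f:\hat f\in C_c^\infty(\mathbb R\setminus\{0\})\}$ are dense in $E$. For $h\in E$, set
$$
\varphi_h(x)=\frac{\int_0^xe^{h}}{\int_0^1e^{h}},\qquad C_hf=f\circ\varphi_h .
$$
We use the following results of Takhtajan and Teo [TT], Shen [S], and Shen and Tang [ST, Theorem 2.3].

**Theorem 3.** *The Weil–Petersson homeomorphisms of $S^1$ fixing $0,1,\infty$ form a group $\mathcal G$ and a Hilbert manifold, and $h\mapsto\varphi_h$ is a real analytic diffeomorphism from $E$ onto $\mathcal G$. The Weil–Petersson metric is a real analytic strong Riemannian metric on $\mathcal G$ with nonpositive sectional curvature. Right translations are isometries, and so are conjugations by the Möbius maps of the upper half-plane that permute $0,1,\infty$.*

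A tangent vector at the identity is a vector field $u$ with $u'\in E$ and $u(0)=u(1)=0$. Its Weil–Petersson norm is $\|u'\|$, up to a constant factor that we take to be $1$. If $\varphi=\varphi_{h(t)}$ and $\dot\varphi=u\circ\varphi$, then $\dot h=u'\circ\varphi$. In the chart $E$ the metric is therefore
$$
g_h(X,Y)=\langle C_h^{-1}X,C_h^{-1}Y\rangle .
$$
We write $|X|_h$ for the corresponding norm.

An increasing homeomorphism $\varphi$ of $\mathbb R$ is $M$-quasisymmetric if $|\varphi(I)|\le M|\varphi(I')|$ for all adjacent intervals $I,I'$ of equal length. In that case composition with $\varphi^{\pm1}$ is bounded on $E$, with a bound depending only on $M$ [BA, NS].

**The acceleration.** Right translation by $\varphi_h$ is the *affine* isometry $k\mapsto C_hk+h$. Hence, with $B(X;Y,Z)=Dg_0(X)(Y,Z)$, the derivative of the metric and the Christoffel map satisfy
$$
Dg_h(X)(Y,Z)=B(C_h^{-1}X;C_h^{-1}Y,C_h^{-1}Z),\qquad \Gamma_h(X,Y)=C_h\Gamma_0(C_h^{-1}X,C_h^{-1}Y). \tag{2.1}
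$$
Let $\mathcal H=H^2([0,1],E)$ and $L^2=L^2([0,1],E)$. For $h\in\mathcal H$, define the covariant acceleration $a$ and the right-trivialized velocity $z$ and acceleration $\alpha$ by
$$
a(h)=\ddot h+\Gamma_h(\dot h,\dot h),\qquad z(h)=C_h^{-1}\dot h,\qquad \alpha(h)=C_h^{-1}a(h)=C_h^{-1}\ddot h+\Gamma_0(z,z). \tag{2.2}
$$
Then $\mathcal J(h)=\int_0^1 g_h(a,a)\,dt=\|\alpha(h)\|_{L^2}^2$. Since $\mathcal H$ embeds in $C^1([0,1],E)$, the maps $a:\mathcal H\to L^2$ and $\mathcal J:\mathcal H\to\mathbb R$ are real analytic.

**Nonpositive curvature.** The manifold $(E,g)$ is complete (see [GR], or Lemma 6 below). By the Cartan–Hadamard theorem for Hilbert manifolds [L, Chapter IX], each $\exp_p$ is a diffeomorphism. Its inverse $\log_p$ satisfies $|\log_pq|_p=\operatorname{dist}(p,q)$. For $h,k\in\mathcal H$, the function $f=\frac12\operatorname{dist}(h,k)^2$ satisfies almost everywhere
$$
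\ddot f\ \ge\ \big(|\dot h|_h-|\dot k|_k\big)^2-g_h\big(\log_hk,a(h)\big)-g_k\big(\log_kh,a(k)\big). \tag{2.3}
$$
Indeed, the last two terms are the boundary terms in the second variation of the energy of the geodesic from $h(t)$ to $k(t)$. The remaining term is the index form of the Jacobi field $Y$ with end values $\dot h(t)$ and $\dot k(t)$. It is at least $\int_0^1|\nabla Y|^2\ge(|Y(1)|-|Y(0)|)^2$.

## 3. The main result

Fix a subset $P\subset\{0,\dots,N\}$ and data $h^i,X^i\in E$. The admissible curves form the closed affine subspace
$$
\Omega=\{h\in\mathcal H:\ h(t_i)=h^i\ \ (0\le i\le N),\quad \dot h(t_i)=X^i\ \ (i\in P)\},
$$
which is nonempty by polynomial interpolation. The first part of Theorem 1 is contained in the following statement.

**Theorem 4.** *The functional $\mathcal J$ is sequentially weakly lower semicontinuous on $\mathcal H$. Every minimizing sequence in $\Omega$ has a subsequence converging in the norm of $\mathcal H$ to a minimizer.*

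We need four lemmas. The first contains the cancellation specific to order $3/2$.

**Lemma 5.** *If any one argument of the trilinear form $\langle\Gamma_0(X,Y),Z\rangle$ is fixed, the resulting bilinear form is Hilbert–Schmidt. Consequently, $\Gamma_h(\cdot,Y)$ is compact for all $h,Y\in E$, and $\Gamma_0(X_n,Y_n)\rightharpoonup\Gamma_0(X,Y)$ whenever $X_n\rightharpoonup X$ and $Y_n\rightharpoonup Y$.*

*Proof.* Since
$$
2\langle\Gamma_0(X,Y),Z\rangle=B(X;Y,Z)+B(Y;X,Z)-B(Z;X,Y),
$$
it suffices to prove the first assertion for the bounded trilinear form $B$.

Take $X,Y,Z\in\mathcal S_0$ and let $u\in\mathcal S_0$ be the primitive of $X$. The map $\varphi_{\varepsilon X}$ equals
$$
\psi_\varepsilon(x)=x+\int_{-\infty}^x(e^{\varepsilon X}-1)
$$
followed by an affine map. Hence $g_{\varepsilon X}(Y,Z)=\langle Y\circ\psi_\varepsilon^{-1},Z\circ\psi_\varepsilon^{-1}\rangle$. In $H^1(\mathbb R)$ we have $Y\circ\psi_\varepsilon^{-1}=Y-\varepsilon uY'+O(\varepsilon^2)$, and likewise for $Z$. Therefore
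$$
B(X;Y,Z)=-\langle uY',Z\rangle-\langle Y,uZ'\rangle=\frac1{4\pi^2}\iint\frac{\eta|\zeta|+\zeta|\eta|}{\eta+\zeta}\,\hat X(-\eta-\zeta)\hat Y(\eta)\hat Z(\zeta)\,d\eta\,d\zeta .
$$
The numerator vanishes when $\eta\zeta<0$. In terms of the $L^2$ functions $|\xi|^{1/2}\hat X$, $|\xi|^{1/2}\hat Y$ and $|\xi|^{1/2}\hat Z$, the kernel is thus a constant multiple of
$$
\kappa(\eta,\zeta)=\frac{|\eta\zeta|^{1/2}}{|\eta+\zeta|^{3/2}}\,\mathbf 1_{\{\eta\zeta>0\}} .
$$
This kernel is symmetric, and for every $\xi\ne0$,
$$
\int\kappa(\eta,\xi-\eta)^2\,d\eta=\int_0^1r(1-r)\,dr=\frac16,\qquad \int\kappa(\xi,\zeta)^2\,d\zeta=\int_0^\infty\frac{r\,dr}{(1+r)^3}=\frac12 .
$$
By the first identity, $B(X;\cdot,\cdot)$ has Hilbert–Schmidt norm at most $C\|X\|$. The second gives the corresponding bound when $Y$ or $Z$ is fixed. These bounds extend to $E$ by density.

The consequences follow from (2.1) and from the joint sequential weak continuity of compact bilinear forms. ∎

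**Remark 1.** The bound for fixed $X$ is the infinitesimal form of the known Hilbert–Schmidt property of the period map [NS, TT]. The form $B$ is not compact in its three arguments together: it is invariant under translations, and translates of a fixed vector tend weakly to zero. So $g$ does not have the splitting required in [HRW].

The next lemma plays the role of [V, Lemma 7], but only weak convergence of the homeomorphisms is assumed.

**Lemma 6.**

1. *A subset of $E$ is bounded in norm if and only if it is bounded for $\operatorname{dist}$. On such a set the operators $C_h^{\pm1}$ are uniformly bounded and the two distances are equivalent.*
2. *If $h_n\rightharpoonup h$ in $E$, then $C_{h_n}\to C_h$ and $(C_{h_n}^{-1})^*\to(C_h^{-1})^*$ in the strong operator topology.*

*Proof.* Let $h_I$ denote the mean of $h$ on a bounded interval $I$. For $I=(0,1)$, the critical Sobolev inequality gives $\|h-h_I\|_{L^q(I)}\le C\sqrt q\,\|h\|$ for all $q\ge1$. Summing the exponential series and using affine invariance, we get
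$$
\frac1{|I|}\int_Ie^{4|h-h_I|}\le K(R)\qquad\text{for all } I \text{ and all } \|h\|\le R. \tag{3.1}
$$
By (3.1) and the Cauchy–Schwarz inequality, the integral of $e^{h-h_I}$ over either half of $I$ lies between $|I|/(4K)$ and $K|I|$. So $\varphi_h$ is $4K^2$-quasisymmetric, and $C_h^{\pm1}$ is uniformly bounded for $\|h\|\le R$. Using straight segments, we find $\operatorname{dist}(h,k)\le C(R)\|h-k\|$ on this ball.

Conversely, let $h(t)$ be a path of length $\ell$ starting at $0$. By (2.1), every fixed $X\neq0$ satisfies
$$
\Big|\frac d{dt}\log|X|_{h(t)}\Big|\le c\,|\dot h|_h .
$$
Hence $\|X\|\le e^{c\ell}|X|_{h(t)}$, and so $\|h(t)\|\le\ell e^{c\ell}$. Metric balls are thus bounded in norm. Almost minimizing paths between points of a bounded set stay in a bounded set, which gives $\|h-k\|\le C(R)\operatorname{dist}(h,k)$. This proves (1).

For (2), choose representatives with mean zero on $(0,1)$. Rellich's theorem gives $h_n\to h$ in $L^2_{\rm loc}$, and $e^{h_n}$ is bounded in $L^4_{\rm loc}$ by (3.1). Hence $e^{h_n}\to e^h$ in $L^2_{\rm loc}$ and $\varphi_{h_n}\to\varphi_h$ in $H^1_{\rm loc}$. For $f\in C_c^\infty$, the functions $f\circ\varphi_{h_n}$ are then supported in a fixed compact set and converge to $f\circ\varphi_h$ in $H^1(\mathbb R)$. By density and (1), $C_{h_n}\to C_h$ strongly.

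The Hilbert transform $\mathsf H$ is orthogonal on $E$, and $\langle f,\mathsf Hk\rangle=-\int fk'$ for $f,k\in H^1(\mathbb R)$. A change of variable for $f,k\in C_c^\infty$ gives the symplectic identity $C_h^*\mathsf HC_h=\mathsf H$ of [NS]. Thus $(C_h^{-1})^*=\mathsf HC_h\mathsf H^{-1}$, and the second convergence follows from the first. ∎

**Lemma 7.** *Let $h_n\rightharpoonup h$ in $\mathcal H$, and let $M$ bound the norms of the operators $C_{h_n(t)}$. Then $z(h_n)(t)\rightharpoonup z(h)(t)$ for every $t$, and*
$$
\mathcal J(h_n)=\mathcal J(h)+\|\alpha(h_n)-\alpha(h)\|_{L^2}^2+o(1), \tag{3.2}
$$
$$
\|a(h_n)-a(h)\|^2_{L^2}\le M^2\big(\mathcal J(h_n)-\mathcal J(h)\big)+o(1). \tag{3.3}
$$

*Proof.* For each $t$, we have $h_n(t)\rightharpoonup h(t)$ and $\dot h_n(t)\rightharpoonup\dot h(t)$, with uniform bounds. The strong convergence of $(C_{h_n(t)}^{-1})^*$ gives the claim on $z$.

For $Y\in L^2$, dominated convergence gives $(C_{h_n}^{-1})^*Y\to(C_h^{-1})^*Y$ in $L^2$. Hence $C_{h_n}^{-1}\ddot h_n\rightharpoonup C_h^{-1}\ddot h$ in $L^2$. By Lemma 5, the term $\Gamma_0(z(h_n),z(h_n))$ is uniformly bounded and converges weakly to $\Gamma_0(z(h),z(h))$ for each $t$. So $\alpha(h_n)\rightharpoonup\alpha(h)$ in $L^2$, which yields (3.2).

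Finally,
$$
a(h_n)-a(h)=C_{h_n}\big(\alpha(h_n)-\alpha(h)\big)+(C_{h_n}-C_h)\,\alpha(h).
$$
The last term tends to zero in $L^2$ by Lemma 6, so (3.3) follows from (3.2). ∎

The last lemma replaces the penalization of the initial speed.

**Lemma 8.** *Every $h\in\mathcal H$ satisfies*
$$
\max_t|\dot h|_h\le\operatorname{dist}(h(0),h(1))+\tfrac52\,\mathcal J(h)^{1/2}.
$$
*A set of curves on which $h(0)$, $h(1)$ and $\mathcal J(h)$ are bounded is bounded in $\mathcal H$.*

*Proof.* Let $S=\max|\dot h|_h$ and $\mu=\int_0^1\|\alpha\|\,dt\le\mathcal J(h)^{1/2}$. Since $\big|\frac d{dt}|\dot h|_h^2\big|\le2S\|\alpha\|$, we have $|\dot h|_h^2\ge S^2-2S\mu$ at all times.

Apply (2.3) with the constant curve $k=h(0)$. Then $f(0)=\dot f(0)=0$ and $|\log_hk|_h\le St$, so
$$
f(1)=\int_0^1(1-t)\ddot f\,dt\ \ge\ \tfrac12(S^2-2S\mu)-S\int_0^1t(1-t)\|\alpha\|\,dt\ \ge\ \tfrac12S\big(S-\tfrac52\mu\big).
$$
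This proves the inequality. For the second assertion, the curves stay in a fixed metric ball. Lemma 6 then bounds $h$ and $\dot h$ uniformly, and it bounds $\ddot h=C_h(\alpha-\Gamma_0(z,z))$ in $L^2$. ∎

*Proof of Theorem 4.* Lower semicontinuity follows from (3.2). A minimizing sequence $h_n$ is bounded by Lemma 8, so a subsequence converges weakly to some $h\in\Omega$, which is a minimizer. Since $\mathcal J(h_n)\to\mathcal J(h)$, Lemma 7 gives
$$
\alpha(h_n)\to\alpha(h)\quad\text{and}\quad a(h_n)\to a(h)\qquad\text{in }L^2. \tag{3.4}
$$

It remains to prove that the curves themselves converge strongly. Fix $t$ and let $c_n:[0,1]\to E$ be the geodesic from $h(t)$ to $h_n(t)$. By Lemma 8, $c_n$ is bounded in $\mathcal H$. Any weak limit point $c$ satisfies $\mathcal J(c)=0$ and $c(0)=c(1)=h(t)$. It is a geodesic loop, hence constant by the Cartan–Hadamard theorem. So $c_n$ converges weakly to the constant curve.

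Applying Lemma 7 at the two endpoints of $c_n$, we obtain
$$
v_n(t):=C_{h(t)}^{-1}\log_{h(t)}h_n(t)\rightharpoonup0,\qquad w_n(t):=C_{h_n(t)}^{-1}\log_{h_n(t)}h(t)\rightharpoonup0 .
$$
These vectors are bounded uniformly in $n$ and $t$. By (3.4) and dominated convergence,
$$
\rho_n=|\langle v_n,\alpha(h)\rangle|+|\langle w_n,\alpha(h_n)\rangle|\to0\qquad\text{in }L^1(0,1).
$$
The function $f_n=\frac12\operatorname{dist}(h,h_n)^2$ vanishes at $0$ and $1$, and $\ddot f_n\ge-\rho_n$ by (2.3). Hence $\max f_n\le\|\rho_n\|_{L^1}\to0$.

By Lemma 6, $h_n\to h$ in $C^0([0,1],E)$. Interpolation with the bound in $\mathcal H$ gives convergence in $C^1([0,1],E)$. Then $\ddot h_n=a(h_n)-\Gamma_{h_n}(\dot h_n,\dot h_n)$ converges in $L^2$ by (3.4). ∎

**Remark 2.** Let $\mathcal R\ge0$ be any regularizing functional that is finite on a dense subset of $\Omega$. Minimizers of $\mathcal J+\varepsilon\mathcal R$, when they exist, form a minimizing family for $\mathcal J$ as $\varepsilon\to0$. They therefore converge strongly, along subsequences, to unregularized splines.

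## 4. Regularity of the splines

The translations $\tau_\theta f=f(\cdot+\theta)$ form a strongly continuous orthogonal group on $E$ and on $\mathcal H$. They preserve $g$, because $\varphi_{\tau_\theta h}$ equals $\varphi_h(\cdot+\theta)$ followed by an affine map. Hence they preserve $\mathcal J$.

For $r\in\mathbb N\cup\{\infty,\omega\}$, call a vector $f$ *$r$-regular* if $\theta\mapsto\tau_\theta f$ is of class $C^r$, where $C^\omega$ means real analytic. For $f\in E$ and finite $r$, this means that $|\xi|^{r+1/2}\hat f\in L^2(\mathbb R)$.

**Theorem 9.** *Suppose that the data $h^i,X^i$ are $r$-regular, and let $h$ be a critical point of $\mathcal J$ on $\Omega$. Then $h$ is $r$-regular in $\mathcal H$, and the $E$-valued map $(t,\theta)\mapsto\tau_\theta h(t)$ is of class $C^r$ on each $[t_i,t_{i+1}]\times\mathbb R$.*

The following lemma will show that the Hessian of $\mathcal J$ is coercive on a subspace of finite codimension.

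**Lemma 10.** *Let $h\in\mathcal H$, and let $X_n\rightharpoonup0$ in $\mathcal H$ with $X_n(0)=X_n(1)=0$. If $\limsup D^2\mathcal J(h)(X_n,X_n)\le0$, then $X_n\to0$ in $\mathcal H$.*

*Proof.* For small $\varepsilon>0$, Taylor's formula gives, with $C$ independent of $n$ and $\varepsilon$,
$$
\limsup_n\big(\mathcal J(h+\varepsilon X_n)-\mathcal J(h)\big)\le C\varepsilon^3,
$$
$$
\|a(h+\varepsilon X_n)-a(h)-\varepsilon Da(h)X_n\|_{L^2}\le C\varepsilon^2 .
$$
Apply (3.3) to $h+\varepsilon X_n\rightharpoonup h$, with $M$ independent of $\varepsilon$. We get $\limsup_n\|Da(h)X_n\|_{L^2}\le C'\varepsilon^{1/2}$. Letting $\varepsilon\to0$,
$$
Da(h)X_n=\ddot X_n+2\Gamma_h(\dot h,\dot X_n)+D\Gamma_h(X_n)(\dot h,\dot h)\to0\qquad\text{in }L^2. \tag{4.1}
$$
Commuting covariant derivatives gives the identity
$$
\frac{D^2}{Dt^2}X_n+R(X_n,\dot h)\dot h=Da(h)X_n+\Gamma_h(X_n,a(h)).
$$
The last term tends to zero for almost every $t$ by Lemma 5, and hence in $L^2$ by dominated convergence. Pairing with $-X_n$ and integrating by parts, we find
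$$
\int_0^1\Big(\Big|\frac{D}{Dt}X_n\Big|_h^2-g_h\big(R(X_n,\dot h)\dot h,X_n\big)\Big)\,dt\to0 .
$$
The curvature is nonpositive, so $\frac D{Dt}X_n\to0$ in $L^2$. Since $X_n(0)=0$, it follows that $X_n\to0$ uniformly, and then that $\dot X_n\to0$ in $L^2$. Finally, (4.1) gives $\ddot X_n\to0$ in $L^2$. ∎

*Proof of Theorem 9.* **Step 1: regularity in space.** Let $\mathcal H_0$ be the linear space parallel to $\Omega$. It is invariant under translations. Its $\omega$-regular vectors are dense, as one sees by averaging $\tau_\theta X$ against Gaussians in $\theta$. By the Gram–Schmidt process, $\mathcal H_0$ has an orthonormal basis $(e_j)$ of such vectors.

For some $m$, the form $D^2\mathcal J(h)$ is coercive on
$$
\mathcal K_m=\{X\in\mathcal H_0: X\perp e_1,\dots,e_m\}.
$$
Otherwise there would be unit vectors $X_m\in\mathcal K_m$ with $D^2\mathcal J(h)(X_m,X_m)\le1/m$. They would tend weakly to zero, contradicting Lemma 10.

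Fix such an $m$ and define, for $k\in\mathcal H$,
$$
Lk=\Big((k(t_i))_{0\le i\le N},\ (\dot k(t_i))_{i\in P},\ (\langle k,e_j\rangle_{\mathcal H})_{j\le m}\Big),\qquad F(k)=\big(D\mathcal J(k)|_{\mathcal K_m},\,Lk\big).
$$
The bounded linear map $L$ is onto, with kernel $\mathcal K_m$. By the Lax–Milgram theorem, $DF(h)$ is an isomorphism. So $F$ has a real analytic local inverse.

By translation invariance, $D\mathcal J(\tau_\theta h)$ vanishes on $\mathcal H_0$. Since $\tau_\theta h\to h$ as $\theta\to0$, we obtain
$$
\tau_\theta h=F^{-1}(0,L\tau_\theta h)\qquad\text{for small }\theta .
$$
The components of $L\tau_\theta h$ are $\tau_\theta h^i$, $\tau_\theta X^i$ and $\langle h,\tau_{-\theta}e_j\rangle_{\mathcal H}$, all of class $C^r$ in $\theta$. So $\theta\mapsto\tau_\theta h$ is $C^r$ near $0$, and everywhere by the group law.

**Step 2: joint regularity.** Let $\mathcal J_i$ be the part of $\mathcal J$ coming from $[t_i,t_{i+1}]$. Its Lagrangian is
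$$
\mathcal L(h,v,w)=|w+\Gamma_h(v,v)|_h^2 .
$$
Along $(h,\dot h,\ddot h)$, put $p=\nabla_w\mathcal L$ and $q=\nabla_v\mathcal L-\dot p$. The Euler–Lagrange equation reads $\dot q=\nabla_h\mathcal L$ in the sense of distributions. The gradients of $\mathcal L$ are integrable along the curve, so $q$ and $p$ are absolutely continuous on $[t_i,t_{i+1}]$.

The metric is strong, so $w$ is an analytic function of $(h,v,p)$. Hence $(h,\dot h,p,q)$ solves an autonomous analytic differential equation in $E^4$. The same equation is solved by the corresponding quadruple of each $\tau_\theta h$.

For $e\in E$ and a smooth scalar function $\chi$ vanishing near $t_{i+1}$, integration by parts gives
$$
D\mathcal J_i(h)(\chi e)=-\dot\chi(t_i)\langle p(t_i),e\rangle-\chi(t_i)\langle q(t_i),e\rangle .
$$
Thus $p(t_i)$ and $q(t_i)$ are bounded linear functions of $D\mathcal J_i(h)$. By Step 1, the initial value at $t_i$ of the quadruple of $\tau_\theta h$ is of class $C^r$ in $\theta$. The flow of an analytic equation is analytic in time and in the initial value, which concludes the proof. ∎

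*Proof of Theorem 1(2).* Let $r=\infty$ or $\omega$. Let $\varphi_i$ be the prescribed diffeomorphisms and $u_i$ the prescribed Eulerian velocities, which vanish at $0,1,\infty$ as vector fields on $S^1$. In the chart, the data are $h^i=\log\varphi_i'$ and $X^i=u_i'\circ\varphi_i$.

Denote by a tilde the expressions in the coordinate $y=1/x$. Then
$$
\varphi_i'(1/y)=\tilde\varphi_i'(y)\Big(\frac y{\tilde\varphi_i(y)}\Big)^2,\qquad u_i'(1/y)=\tilde u_i'(y)-\frac{2\tilde u_i(y)}y .
$$
Since $\tilde\varphi_i(0)=\tilde u_i(0)=0$ and $\tilde\varphi_i'(0)>0$, the functions $h^i$ and $X^i$ are of class $C^r$ on all of $S^1$. Translations form an analytic flow on $S^1$, and $C^1(S^1)$ maps continuously into $E$. So the data are $r$-regular, and Theorem 9 applies.

Define $b\in E$ by $\hat b(\xi)=-i\operatorname{sgn}(\xi)/(1+\xi^2)$. Fourier inversion gives
$$
\partial_xh(t,\theta)=\big\langle(1-\partial_\theta^2)\tau_\theta h(t),\,b\big\rangle .
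$$
Hence $\partial_xh$ is of class $C^r$ on $[t_i,t_{i+1}]\times\mathbb R$. So is $\varphi=\varphi_h$, and $\partial_x\varphi>0$ there.

To treat the point $\infty$, conjugate by $\sigma(x)=1/(1-x)$, which permutes $0,1,\infty$ cyclically. By Theorem 3, $\sigma\circ\varphi\circ\sigma^{-1}$ is a critical point for the conjugated data, which are again of class $C^r$. The result just proved, applied to this curve near $x=0$, gives the conclusion for $\varphi$ near $\infty$. ∎

## 5. The other right-invariant metrics

We now prove Theorem 2. The idea is that (N) forces the adjoint action to be orthogonal modulo compact operators.

*Proof of Theorem 2.* Assume (N) and fix $w\in\mathfrak X$. Then $|\langle u,[w,u]\rangle_V|\le C\|u\|_V^2$ on $\mathfrak X$. Otherwise, rescaling would give a sequence $u_n\to0$ in $V$ with $|\langle u_n,[w,u_n]\rangle_V|=1$.

Let $\psi_t$ be the flow of $w$ and let $T_tu=(D\psi_t)^{-1}\,u\circ\psi_t$. Since $\partial_tT_tu=[w,T_tu]$, we have
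$$
\|T_tu\|_V^2-\|u\|_V^2=2\int_0^t\langle T_\rho u,[w,T_\rho u]\rangle_V\,d\rho .
$$
By Gronwall's lemma, $T_t$ extends to an invertible operator on $V$ with $\|T_t\|\le e^{C|t|}$. By (N), dominated convergence and the density of $\mathfrak X$,
$$
\|T_tu_n\|_V^2-\|u_n\|_V^2\to0\qquad\text{whenever }u_n\rightharpoonup0\text{ in }V. \tag{5.1}
$$
Thus the self-adjoint operator $T_t^*T_t-1$ is compact. So is $T_tT_t^*-1=T_t(T_t^*T_t-1)T_t^{-1}$.

Now choose $w=\beta(x_1)\partial_1$, with $\beta$ smooth, periodic and equal to $x_1$ near $0$. For each $t>0$, we have $\psi_t(x_1,x')=(e^tx_1,x')$ near the set $\{x_1=0\}$.

(1) The functionals $u\mapsto u_1(0,x')$, for $x'\in\mathbb T^{d-1}$, are continuous on $V$ and linearly independent. Composition with $T_t$ multiplies each of them by $e^{-t}$. Since $d\ge2$, there is an infinite orthonormal sequence $(f_n)$ in $V$ with $T_t^*f_n=e^{-t}f_n$. Then $\langle(T_tT_t^*-1)f_n,f_n\rangle_V=e^{-2t}-1$ for all $n$, which contradicts compactness.

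(2) Fix $t>0$ and $j\in\{1,\dots,d\}$. Let $u_n=n^{-s}\chi(x_1)\cos(nx_1)\,\partial_j$, where $\chi\neq0$ is smooth and supported sufficiently near $0$. Then $u_n\rightharpoonup0$ and
$$
T_tu_n=e^{-t\delta_{1j}}\,n^{-s}\chi(e^tx_1)\cos(ne^tx_1)\,\partial_j .
$$
As $\nu\to\infty$, we have $\|\chi\cos(\nu\,\cdot)\|_{H^s}\sim c\,\nu^s\|\chi\|_{L^2}$, with $c>0$ independent of $\chi$. Hence
$$
\frac{\|T_tu_n\|_{H^s}}{\|u_n\|_{H^s}}\to e^{t(s-1/2-\delta_{1j})}.
$$
By (5.1) and the equivalence of norms, this limit is bounded above and below by positive constants independent of $t$. Taking $j=1$ gives $s=3/2$. If $d\ge2$, taking $j=2$ also gives $s=1/2$, which is impossible.

(3) We no longer assume (N). Let $G$ be the metric and $\Gamma$ its Christoffel map at the identity, in the chart $\mathrm{Id}+H^s$. For smooth fields,
$$
DG_{\rm Id}(w)(u,v)=-\langle Du\,w,v\rangle_V-\langle u,Dv\,w\rangle_V,
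$$
and therefore
$$
\langle\Gamma(u,u),w\rangle_V=\langle u,[w,u]\rangle_V-\langle Du\,u,w\rangle_V .
$$
By (2), condition (N) fails for some $w$ and some $u_n\rightharpoonup0$. The term $\langle Du_n\,u_n,w\rangle_V$ tends to zero, because $u_n\to0$ in $C^1$ and the inertia operator maps $w$ to a smooth field. So, along a subsequence, $\Gamma(u_n,u_n)\rightharpoonup\gamma\ne0$ in $H^s$.

For $\lambda>0$ and small $\varepsilon>0$, consider the curves
$$
\varphi_n(t)=\mathrm{Id}+\varepsilon t\,u_n-\tfrac12\lambda\varepsilon^2t^2\gamma,\qquad \varphi(t)=\mathrm{Id}-\tfrac12\lambda\varepsilon^2t^2\gamma .
$$
Then $\varphi_n\rightharpoonup\varphi$ in $H^2([0,1],H^s)$. Since the metric is smooth, we have, uniformly in $n$,
$$
\mathcal J(\varphi_n)=\varepsilon^4\|\Gamma(u_n,u_n)-\lambda\gamma\|_V^2+O_\lambda(\varepsilon^5),\qquad \mathcal J(\varphi)=\varepsilon^4\lambda^2\|\gamma\|_V^2+O_\lambda(\varepsilon^5).
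$$
With $K=\sup_n\|\Gamma(u_n,u_n)\|_V^2$, it follows that
$$
\limsup_n\mathcal J(\varphi_n)-\mathcal J(\varphi)\le\varepsilon^4\big(K-2\lambda\|\gamma\|_V^2\big)+O_\lambda(\varepsilon^5).
$$
The right-hand side is negative if $\lambda$ is chosen large and then $\varepsilon$ small. ∎

## 6. Conclusion

The oscillations that lead to the stronger norm in [V] cannot be removed by choosing another equivalent inner product. In dimension at least two, they persist for every admissible Hilbert space of vector fields that contains the smooth ones. They disappear at order $3/2$ on the circle, and on the Sharon–Mumford shape space the original spline problem has solutions that are as smooth as the data.

Theorem 2 concerns weak continuity and lower semicontinuity. It does not decide existence for particular data. We have not studied uniqueness. We also leave open the extension of Theorem 1 to the other metrics of order $3/2$, for which our uses of nonpositive curvature would have to be replaced.
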